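\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\title{Tight relative estimation of a Bernoulli mean in one stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph*{Abstract}
The mean $p$ of a Bernoulli stream is to be estimated within relative error $\epsilon$, with failure probability at most $\delta$. Huber gave a two-stage method that meets this guarantee, and argued that for small $\epsilon$ and $\delta$ it needs about $1-p$ times as many samples as the Gamma Bernoulli Approximation Scheme (\textsf{GBAS}). This note obtains the same result from one explicit stopping rule. The error guarantee follows by bounding a log likelihood ratio with the area of a triangle, and the speedup follows from Wald's identity. No pilot estimate, coupling, partition or numerical search is needed.

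\section{Introduction}

Let $B_1,B_2,\ldots$ be independent Bernoulli random variables with unknown mean $p\in(0,1]$, and write $S_n=B_1+\cdots+B_n$. For $\epsilon>0$ and $\delta\in(0,1)$, an \emph{$(\epsilon,\delta)$-randomized approximation scheme} (ras) reads the stream up to a stopping time $T$ and returns an estimate $\hat p$ with
\begin{equation}\label{ras}
\bbP\left(\left|\frac{\hat p}{p}-1\right|>\epsilon\right)\le\delta\qquad\text{for every }p.
\end{equation}
Its running time is $\bbE(T)$. The normal approximation suggests aiming for $2(1-p)p^{-1}\epsilon^{-2}\ln(2/\delta)$ samples.

The \textsf{DKLR} algorithm of Dagum, Karp, Luby, and Ross \cite{DKLR} obtains the factor $p^{-1}$ by sampling until the time $W_k(p)$ at which the $k$th one appears. Huber's \textsf{GBAS} \cite{GBAS} converts this waiting time into a gamma random variable $M$ with shape $k$ and rate $p$, and returns $(k-1)/M$. The law of its relative error is free of $p$, so $k$ can be tuned exactly. Both methods have running time $k/p$ with $k$ chosen in advance, and so both miss the factor $1-p$.

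To recover that factor, Huber \cite{Huber} combined the two as follows.\footnote{This is the form that the argument in \cite{Huber} supports. The printed algorithm divides by $1+\epsilon$ in step 1, although its running time discussion and code use $1+\sqrt\epsilon$. Also, step 2 is carried out there by finding the least $k$ for each cell and taking the largest of these.}

\paragraph*{\textsf{two\_stage\_dklr}}
\begin{enumerate}
\item Run \textsf{GBAS} with parameters $(\sqrt\epsilon,\delta/2)$, and let $a$ be its output divided by $1+\sqrt\epsilon$.
\item Cut $[a,1]$ into short cells, and search for a $k$ such that every cell $[p_1,p_2]$ satisfies
\[
\bbP\left(W_k(p_1)>\frac{k-1}{(1-\epsilon)p_2}\right)+\bbP\left(W_k(p_2)<\frac{k-1}{(1+\epsilon)p_1}\right)\le\frac\delta2.
\]
\item Draw $W_k(p)$ from fresh samples and return $(k-1)/W_k(p)$.
\end{enumerate}

Theorem 2.2 of \cite{Huber} states that this is an ras. Its proof uses the gamma law behind \textsf{GBAS} to control the first stage, a coupling of negative binomials to control the second stage throughout each cell, and a union bound to join the stages. It gives no bound on the $k$ that the search returns. The speedup over \textsf{GBAS}, which is the purpose of the construction, is supported by an approximate calculation and a table. That calculation gives the limit $1/(1-p)$ as $\epsilon,\delta\to0$.

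Here both the guarantee \eqref{ras} and this speedup are proved from first principles. The simplification comes from changing the algorithm, and nothing new is claimed about the output of \textsf{two\_stage\_dklr} itself. The replacement returns the sample average as soon as
\[
S_n\ge c\,(1+\epsilon-S_n/n),\qquad c=2(1+\epsilon)\epsilon^{-2}\ln(2/\delta).
\]

Rules of this kind have a long history. N\'adas \cite{Nadas} stopped according to the estimated variance and obtained a guarantee in the limit $\epsilon\to0$. Mnih, Szepesv\'ari, and Audibert \cite{MSA} gave finite sample guarantees for bounded variables by spreading $\delta$ over many sample sizes. The closest work is by Chen, and the shape of the boundary above already appears in \cite[Theorems 3 and 4]{Chen08}. There it is checked at a sequence of stages, with $\ln(2/\delta)$ replaced by a quantity that is tuned numerically or enlarged to pay for a union bound over the stages. Chen's fully sequential rules \cite{Chen12} also divide $\delta$ among stages. They rest on maximal inequalities (Lemmas 1 and 2 there) closely related to the estimate used below. The contribution of this note is a direct proof that the boundary can be checked after every sample with no such division. The device of summing a likelihood ratio inequality over stopped sequences is Wald's \cite{Wald}.

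Section 2 contains the whole proof of the guarantee and the speedup. Section 3 is a supplement, which shows that the same type of rule also retains the second order savings that \cite{Huber} gets from exact tail probabilities. Section 4 concludes.

\section{The one-stage algorithm}

When the mean is $t$, a given binary string of length $n$ with $s$ ones has probability $L(t)=t^s(1-t)^{n-s}$. Moving $t$ toward $s/n$ makes the string more likely, and the first result says by how much.

\begin{theorem}\label{triangle}
Let $p,v\in(0,1)$, with $v$ in the closed interval between $p$ and $s/n$. If $t(1-t)\le\sigma^2$ for all $t$ between $p$ and $v$, then
\[
\ln\frac{L(v)}{L(p)}\ge\frac{|v-p|\,|s-np|}{2\sigma^2}.
\]
\end{theorem}

\begin{proof}
The left side equals
\[
\int_p^v\frac{s-nt}{t(1-t)}\,dt.
\]
The denominator is at most $\sigma^2$. The numerator is linear and has the sign of $v-p$ on the range of integration, so its integral is at least the area of a triangle with base $|v-p|$ and height $|s-np|$.
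\end{proof}

The algorithm is designed so that this bound is large whenever it stops with a wrong answer.

\paragraph*{\textsf{one\_stage}}
\begin{enumerate}
\item Set $c=2(1+\epsilon)\epsilon^{-2}\ln(2/\delta)$.
\item Sample until the first time $T\ge1$ at which $S_T\ge c\,(1+\epsilon-S_T/T)$.
\item Return $\hat p=S_T/T$.
\end{enumerate}

It has stopped by the time $\lceil(1+\epsilon)c\rceil$ ones have appeared, so $T$ is integrable.

\begin{theorem}\label{main}
For all $\epsilon>0$, $\delta\in(0,1)$ and $p\in(0,1]$, the output of \textsf{one\_stage} satisfies
\[
\bbP(|\hat p/p-1|>\epsilon)\le\delta.
\]
\end{theorem}

\begin{proof}
If $p=1$ then $\hat p=1$, so assume $p<1$. Call a possible value of $(B_1,\ldots,B_T)$ a \emph{run}. Consider a run of length $n$ with $s$ ones whose output $x=s/n\in(0,1]$ has relative error above $\epsilon$. Let $v$ be whichever of $(1\pm\epsilon)p$ lies strictly between $p$ and $x$, and put $w=1-\min(p,v)$. Then
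\begin{equation}\label{height}
|s-np|=s\,\frac{|x-p|}{x}\ge c\,(1+\epsilon-x)\frac{|x-p|}{x}\ge\epsilon cw.
\end{equation}
For $x<v<p$, the last step holds because $1-x>w$ and $p-x>\epsilon x$. For $p<v<x$, it holds because
\begin{equation}\label{identity}
(1+\epsilon-x)(x-p)=\epsilon x(1-p)+(1-x)(x-v).
\end{equation}
Theorem \ref{triangle} with $\sigma^2=(1+\epsilon)pw$ now gives
\[
\ln\frac{L(v)}{L(p)}\ge\frac{\epsilon p\cdot\epsilon cw}{2(1+\epsilon)pw}=\ln\frac2\delta,
\]
that is, $L(p)\le(\delta/2)L(v)$.

Sum this over the runs whose output is too high. They share the same $v$, and they are disjoint events, so their probabilities $L(v)$ add to at most 1. Hence the output is too high with probability at most $\delta/2$. The same holds for the runs whose output is too low.
\end{proof}

\subsection{Running time}

With $b=(1+\epsilon)c$, the stopping time can be written as
\begin{equation}\label{rule}
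T=\min\{n\ge1:S_n\ge g(n)\},\qquad g(n)=\frac{bn}{n+c}.
\end{equation}

\begin{theorem}\label{time}
For any $c>0$ and $b\ge(1+\epsilon)c$, the time \eqref{rule} satisfies $p\,\bbE(T)\le b-cp+1+\epsilon^{-1}$. In particular, \textsf{one\_stage} has
\begin{equation}\label{cost}
p\,\bbE(T)\le2(1+\epsilon)(1-p+\epsilon)\epsilon^{-2}\ln(2/\delta)+1+\epsilon^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
The mean $\mu=\bbE(T)$ is finite because $g<b$. The function $g$ is increasing and concave with $g(0)=0$, so $S_T\le S_{T-1}+1\le g(T)+1$. Wald's identity $\bbE(S_T)=p\mu$ and Jensen's inequality give $p\mu\le g(\mu)+1$. Multiplying by $(\mu+c)/\mu$ yields
\[
p(\mu+c)\le b+1+c/\mu.
\]
Finally, $T\ge S_T\ge g(T)$ forces $T\ge b-c\ge\epsilon c$, so $c/\mu\le\epsilon^{-1}$.
\end{proof}

The factor $1-p$ is visible in \eqref{cost}. To express it as a speedup, all that remains is to bound the cost of \textsf{GBAS} from below.

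\begin{theorem}\label{speedup}
Fix $p\in(0,1)$. As $\epsilon,\delta\to0$, the running time of \textsf{one\_stage} is at most $1-p+o(1)$ times that of \textsf{GBAS}.
\end{theorem}

\begin{proof}
Suppose \textsf{GBAS} uses $k=j+1$, where $j\ge1$. Then $pM$ has density $f(y)=y^je^{-y}/j!$, and the estimate is too low when $pM>j(1+\eta)$, where $\eta=\epsilon/(1-\epsilon)$. The inequalities $j!\le e\sqrt j\,(j/e)^j$ and $\ln(1+t)\ge t-t^2/2$ give
\[
f(j(1+t))\ge j^{-1/2}\exp(-1-jt^2/2)\qquad(t\ge0).
\]
Integrating $f$ over the interval of length $\sqrt j$ that starts at $j(1+\eta)$ shows that $\delta\ge\exp(-1-(\eta\sqrt j+1)^2/2)$. Hence $k\ge(2-o(1))\epsilon^{-2}\ln(1/\delta)$. Since \textsf{GBAS} has running time $k/p$, the claim follows from \eqref{cost}.
\end{proof}

The tilted form of \textsf{GBAS} used for comparison in \cite{Huber} divides the estimate by a constant larger than 1. This only makes low estimates more likely, so the theorem covers that form too.

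\section{Second order effects}

Let $Q(z)$ be the probability that a standard normal exceeds $z$. When $\delta$ is fixed, exact tail calculations replace $2\ln(2/\delta)$ by a smaller squared normal quantile. The second stage of \textsf{two\_stage\_dklr} shares $\delta/2$ between two tails, so its normal approximation is $(1-p)p^{-1}\epsilon^{-2}z^2$ samples with $Q(z)=\delta/4$. This section shows that one stage achieves the smaller $z$ given by $Q(z)=\delta/3$.

The tool is an inequality of Zubkov and Serov \cite{ZS}, which goes back to Alfers and Dinges \cite{AD}. It is used only in this section.

\begin{theorem}[\cite{ZS}]\label{zs}
Let $p\in(0,1)$, let $1\le s<n$ be integers, and set $r=\sqrt{2\ln(L(s/n)/L(p))}$, where $L(t)=t^s(1-t)^{n-s}$. If $s\ge np$ then $\bbP(S_n>s)\le Q(r)$, and if $s\le np$ then $\bbP(S_n<s)\le Q(r)$.
\end{theorem}

Taking $s=\lfloor np\rfloor$ shows that
\begin{equation}\label{median}
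\bbP(S_n>np-1)\ge1/2\qquad(n\ge0),
\end{equation}
the case $np<1$ being trivial.

\paragraph*{\textsf{one\_stage\_normal}}
\begin{enumerate}
\item Let $z>0$ solve $Q(z)=\delta/3$. Set $c=(1+\epsilon)\epsilon^{-2}z^2$ and $b=(1+\epsilon)(c+4/\epsilon)$.
\item Sample until the time $T$ in \eqref{rule}.
\item Return $\hat p=b/(T+c)$.
\end{enumerate}

\begin{theorem}\label{normal}
For $\epsilon,\delta\in(0,1)$, \textsf{one\_stage\_normal} is an $(\epsilon,\delta)$-ras, and
\begin{equation}\label{cost2}
p\,\bbE(T)\le(1+\epsilon)(1-p+\epsilon)\epsilon^{-2}z^2+5(1+\epsilon^{-1}).
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{time} gives \eqref{cost2}. Note that $\hat p\le S_T/T\le1$. If $p=1$, then $T=\lceil b-c\rceil$ and $1-\hat p<1/b<\epsilon$, so assume $p<1$.

Fix a sign and let $v=(1\pm\epsilon)p$. The output cannot be too high if $(1+\epsilon)p\ge1$, so only $v\in(0,1)$ needs attention. Put $w=1-\min(p,v)$, $m=b/v-c$ and $n=\lfloor m\rfloor$. Substituting the value of $b$ gives
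\begin{equation}\label{horizon}
\epsilon pm\ge\epsilon cw+4,
\end{equation}
with equality for the plus sign. The first step is to show that
\begin{equation}\label{fixed}
\bbP\bigl(\pm(S_n-np)>\epsilon pm-1\bigr)\le Q(z).
\end{equation}
Choose the integer $s$ with $\epsilon pm-2\le\pm(s-np)<\epsilon pm-1$. Since $\epsilon pm-2>0$ and $\epsilon pm-1<\epsilon pn$, the ratio $s/n$ lies strictly between $p$ and $v$. Theorem \ref{triangle}, with $s/n$ in place of $v$, and \eqref{horizon} give
\[
2\ln\frac{L(s/n)}{L(p)}\ge\frac{(\epsilon pm-2)^2}{(1+\epsilon)pwn}\ge\frac{\epsilon pm(\epsilon pm-4)}{(1+\epsilon)pwm}\ge\frac{\epsilon^2c}{1+\epsilon}=z^2.
\]
So \eqref{fixed} follows from Theorem \ref{zs}.

Take the minus sign. If $\hat p<v$, then $T>m\ge n$, so $S_n<g(n)\le g(m)=mv$. Therefore $np-S_n>\epsilon pm-1$, and \eqref{fixed} gives $\bbP(\hat p<v)\le Q(z)$.

Take the plus sign. If $\hat p=x>v$, then $T\le n$. Identity \eqref{identity} and the inequality $(x-p)/x>\epsilon/(1+\epsilon)$ give
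\[
S_T-Tp\ge T(x-p)=\left(c(1+\epsilon-x)+\frac{4(1+\epsilon)}{\epsilon}\right)\frac{x-p}{x}\ge\epsilon cw+4=\epsilon pm.
\]
Now argue as in L\'evy's maximal inequality. Conditionally on any such run, \eqref{median} applied to the next $n-T$ samples shows that $S_n-np>\epsilon pm-1$ with probability at least $1/2$. Hence $\bbP(\hat p>v)\le2Q(z)$ by \eqref{fixed}. The total failure probability is at most $3Q(z)=\delta$.
\end{proof}

Table \ref{tab} evaluates the two running time bounds at the parameters used in \cite{Huber}. The bound \eqref{cost2} is below the reported two-stage cost for $p=0.9$ and $p=0.5$, and above it for $p=0.1$. The reported costs are only a rough benchmark, for two reasons. They assume the least favorable successful first stage, which raises them. On the other hand, the code in \cite{Huber} interchanges $p_1$ and $p_2$ in the cell test, which lowers them and means that they are not certified by that test.

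\begin{table}[ht]
\centering
\caption{Running times multiplied by $p$. The \textsf{GBAS} and two-stage columns come from Table 1 of \cite{Huber}, with the two stages added. The last two columns are upper bounds, rounded up to three significant digits.}
\label{tab}
\begin{tabular}{lllrrrr}
\toprule
$p$ & $\epsilon$ & $\delta$ & \textsf{GBAS} & Two-stage & Bound \eqref{cost} & Bound \eqref{cost2}\\
\midrule
0.9 & 0.1 & $10^{-2}$ & 661 & 489 & 245 & 217\\
0.9 & 0.1 & $10^{-6}$ & 2380 & 1556 & 650 & 599\\
0.9 & 0.01 & $10^{-6}$ & 239268 & 68716 & 32400 & 28000\\
0.5 & 0.1 & $10^{-2}$ & 661 & 627 & 711 & 541\\
0.5 & 0.1 & $10^{-6}$ & 2380 & 1999 & 1930 & 1690\\
0.5 & 0.01 & $10^{-6}$ & 239268 & 147568 & 150000 & 128000\\
0.1 & 0.1 & $10^{-2}$ & 661 & 671 & 1180 & 865\\
0.1 & 0.1 & $10^{-6}$ & 2380 & 2140 & 3210 & 2780\\
0.1 & 0.01 & $10^{-6}$ & 239268 & 194366 & 267000 & 228000\\
\bottomrule
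\end{tabular}
\end{table}

\section{Conclusion}

The factor $1-p$ can be gained without a preliminary estimate of $p$. If sampling stops once $S_n\ge c(1+\epsilon-S_n/n)$, then every run with a wrong answer is at least $2/\delta$ times as likely under one of the means $(1\pm\epsilon)p$ as under $p$. That fact gives the $(\epsilon,\delta)$ guarantee, and Wald's identity gives a limiting speedup of at least $1/(1-p)$ over \textsf{GBAS}. As with the two-stage estimate, unbiasedness is not claimed. The separate unbiased variant in \cite{Huber} is not treated here.

\end{document}
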